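# A short proof of the mean-variance frontier formula with an uncertain exit-time in a regime-switching market

Claude

*Autonomous unpublished manuscript*

**Abstract.** Keykhaei (2019) found the optimal strategies and the efficient frontier for multi-period mean-variance portfolio selection with an exogenous exit-time in a finite Markov regime-switching market. We give a short, self-contained proof of his theorem in the same model. After one change of variables, the mean of the terminal wealth is an affine function of the strategy and its second moment is a constant plus a squared norm. The result then follows from the theorem of Pythagoras, without dynamic programming, embedding or Lagrange duality. The frontier formula requires a market constant $\theta$ to be less than one, as the original formula tacitly does. We show that the only other possibility is $\theta=1$, an arbitrage case in which no strategy is efficient.

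**Mathematics Subject Classification.** 91G10, 93E20.

**Keywords.** Multi-period mean-variance portfolio selection, regime-switching, uncertain exit-time, orthogonal projection.

## Introduction

The mean-variance (M-V) model of Markowitz [14] asks for the portfolio of least variance among those with a prescribed mean. Li and Ng [13] solved its multi-period version for independent returns. Cakmak and Ozekici [2] let the returns depend on a Markov chain, Guo and Hu [9] allowed an uncertain exit-time, and Wu and Li [16] combined these features in a market with a riskless asset. Keykhaei [11] treated the general case, where all assets may be risky and both the chain and the return distributions vary with time. His main result [11, Thm. 2.5] gives the optimal strategy and the efficient frontier in closed form.

Bellman's principle does not apply directly to a variance, and there are several ways around this. The embedding technique [13, 16] solves a family of quadratic control problems and then identifies the right parameter. The proof in [11] dualizes the constraint on the mean, computes the value function of the resulting problem by backward induction, invokes the Lagrange duality theorem and maximizes over the multiplier. The mean-field method of Cui *et al.* [7], applied to an uncertain exit-time by Yi *et al.* [17], avoids the parameter but runs dynamic programming on enlarged state and control spaces.

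The work closest to ours is geometric. Hansen and Richard [10] represented the frontier by two orthogonal payoffs. Sun and Wang [15] and Fontana and Schweizer [8] used such geometry to reduce M-V problems to quadratic hedging, and Černý *et al.* [4] developed the hedging theory without a riskless asset. To get explicit strategies one must still solve the hedging problem. Leippold *et al.* [12], building on the embedding technique, decomposed the optimal multi-period strategy into a minimum second moment strategy and one excess return strategy per period. Černý [3] gave a very short account for i.i.d. returns and a certain exit-time, in which the two Hansen–Richard payoffs are obtained by dynamic programming.

In this paper we use orthogonality before optimizing, and for all strategies at once. We describe each portfolio by its deviation $z_n$ from the one-period portfolio of least second moment. Two telescoping sums show that the terminal wealth $W$ of any admissible strategy satisfies
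$$\mathbb E[W]=\beta_0w_0+\langle y,z\rangle,\qquad \mathbb E[W^2]=\alpha_0w_0^2+\|z\|^2,$$
where $w_0$ is the initial wealth, and $\alpha_0$, $\beta_0$, $y$ and the inner product are explicit. The M-V problem thus asks for the shortest vector in a hyperplane with normal $y$, and the answer is a multiple of $y$. No control problem is solved and no multiplier is optimized. Existence, uniqueness, the strategy and the minimum variance come out of one step. The frontier formula follows when $\theta=\|y\|^2<1$, which turns out to be exactly when that formula is defined.

The ingredients are classical. The one-period decomposition is that of [10], and its use over several periods goes back to [12]. Telescoping a quadratic form is the usual device for completing squares in linear-quadratic control [1]. The weight $\alpha_n$ below is an analogue of the opportunity process of Černý and Kallsen [5, 6]. Our contribution is to combine them into a direct proof, which relies on none of the cited results.

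Section 1 states the model and Section 2 contains the proof. Section 3 records special cases and Section 4 gives a numerical example.

## 1. Problem formulations

We keep the model of [11]. The market state $X_n$ is a Markov chain on $S=\{1,\dots,L\}$ with transition matrices $Q_n(i,j)=\mathrm P(X_n=j\mid X_{n-1}=i)$, started at $X_0=i_0$. In period $n=0,\dots,T-1$ and state $i$, the returns and the excess returns of the $N+1$ assets are
$$R_n(i)=\big(r_{n,0}(i),\dots,r_{n,N}(i)\big)',\qquad \tilde R_n(i)=\big(r_{n,1}(i)-r_{n,0}(i),\dots,r_{n,N}(i)-r_{n,0}(i)\big)'.$$
Let $\mathcal F_n$ be generated by $X_0,\dots,X_n$ and the past returns $R_k(X_k)$, $k<n$. The investor leaves at time $T\wedge\tau$, where $\tau$ takes values in $\{1,2,\dots\}$. Put $p_n=\mathrm P(T\wedge\tau=n)$, so that $p_0=0$. We assume the following throughout.

- **(A1)** Given $\mathcal F_n$, on the event $X_n=i$, the vector $R_n(X_n)$ has the distribution of $R_n(i)$, the state $X_{n+1}$ has distribution $Q_{n+1}(i,\cdot)$, and the two are independent.
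- **(A2)** The exit-time $\tau$ is independent of $\mathcal F_T$, and $p_T>0$.
- **(A3)** For all $n$ and $i$, the matrix $\mathbb E[R_n(i)R_n(i)']$ is finite and positive definite, and $\mathbb E[\tilde R_n(i)]\ne\mathbf 0$.

These are the hypotheses of [11], with the independence conditions written in the form in which its Bellman equation uses them.

A strategy $\pi=(\pi_0,\dots,\pi_{T-1})$ lists the amounts held in assets $1,\dots,N$. It ranges over the space $\mathcal H$ of sequences whose $n$th term is a square-integrable, $\mathcal F_n$-measurable vector in $\mathbb R^N$. Almost surely equal sequences are identified. Square integrability excludes no strategy of finite variance (Remark 2.6). The wealth evolves by
$$W_0=w_0,\qquad W_{n+1}=r_{n,0}(X_n)W_n+\tilde R_n(X_n)'\pi_n. \tag{1.1}$$
Each $W_n$ is square-integrable, because the conditional second moments of the returns are bounded. The three problems are
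$$\begin{aligned}
P(\mu):&\quad \min_\pi\ \mathbb V\mathrm{ar}[W_{T\wedge\tau}]\quad\text{s.t. } \mathbb E[W_{T\wedge\tau}]=\mu,\\
P(\sigma):&\quad \max_\pi\ \mathbb E[W_{T\wedge\tau}]\quad\text{s.t. } \mathbb V\mathrm{ar}[W_{T\wedge\tau}]=\sigma^2,\\
P(\omega):&\quad \max_\pi\ \mathbb E[W_{T\wedge\tau}]-\omega\,\mathbb V\mathrm{ar}[W_{T\wedge\tau}]\qquad(\omega>0).
\end{aligned}$$
A strategy is *efficient* if no strategy improves its mean or its variance without worsening the other. The mean-variance pairs of the efficient strategies form the *efficient frontier*.

## 2. Orthogonal projection approach

### 2.1. Notation

Fix $n$ and $i$, and omit the argument $i$ in this paragraph. By (A3), no nontrivial linear combination of the asset returns vanishes almost surely. Hence $M_n=\mathbb E[\tilde R_n\tilde R_n']$ is positive definite. Put
$$m_n=\mathbb E[\tilde R_n],\qquad h_n=M_n^{-1}\mathbb E[r_{n,0}\tilde R_n],\qquad u_n=r_{n,0}-\tilde R_n'h_n .$$
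Thus $u_n$ is the residual of the regression of $r_{n,0}$ on the excess returns, and
$$\mathbb E[u_n\tilde R_n]=\mathbf 0. \tag{2.1}$$
The constants of [11, (2.1)–(2.3)] are
$$\epsilon_n=m_n'M_n^{-1}m_n,\qquad \nu_n=\mathbb E[u_n],\qquad \kappa_n=\mathbb E[u_n^2].$$
We have $\epsilon_n>0$ because $m_n\neq\mathbf 0$. We have $\kappa_n>0$ because $u_n$ is a combination of the asset returns whose coefficients sum to one.

Set $\alpha_T(i)=\beta_T(i)=p_T$ and, for $n<T$,
$$\begin{aligned}
A_n(i)&=\sum_{j}Q_{n+1}(i,j)\alpha_{n+1}(j), &\qquad \alpha_n(i)&=p_n+\kappa_n(i)A_n(i),\\
B_n(i)&=\sum_{j}Q_{n+1}(i,j)\beta_{n+1}(j), &\qquad \beta_n(i)&=p_n+\nu_n(i)B_n(i).
\end{aligned}\tag{2.2}$$
Every $A_n(i)$ is positive. To compare with [11], write $Q_{c_n}(i,j)=Q_n(i,j)c_n(j)$ and $\mathbf 1=(1,\dots,1)'$. Since $Q_n\mathbf 1=\mathbf 1$, repeated substitution in (2.2) gives
$$A_n(i)=\sum_{k=n+1}^Tp_k\big(Q_{\kappa_{n+1}}\cdots Q_{\kappa_{k-1}}\mathbf 1\big)(i),\qquad
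B_n(i)=\sum_{k=n+1}^Tp_k\big(Q_{\nu_{n+1}}\cdots Q_{\nu_{k-1}}\mathbf 1\big)(i), \tag{2.3}$$
where an empty product is the identity. These are the sums in [11, (2.8)–(2.10)]. Finally, put
$$\theta_{n+1}(i)=\frac{B_n(i)^2}{A_n(i)}\,\epsilon_n(i),\qquad
\theta=\sum_{n=0}^{T-1}\mathbb E[\theta_{n+1}(X_n)]=\sum_{n=0}^{T-1}(Q_1\cdots Q_n\theta_{n+1})(i_0). \tag{2.4}$$
The number $\theta$ is called $\theta_0(i_0)$ in [11]. It is positive, since all its terms are nonnegative and $\theta_T(i)=p_T\epsilon_{T-1}(i)>0$.

From now on, a state-dependent quantity with index $n$ and no argument is evaluated at $X_n$. For example, $\alpha_0=\alpha_0(i_0)$ and $\alpha_{n+1}=\alpha_{n+1}(X_{n+1})$.

### 2.2. Moments of the terminal wealth

Change variables to
$$z_n=\pi_n+W_nh_n .$$
Then (1.1) becomes
$$W_{n+1}=u_nW_n+\tilde R_n'z_n. \tag{2.5}$$
Conversely, any $z\in\mathcal H$ determines square-integrable $W_n$ by (2.5), and then $\pi_n=z_n-W_nh_n$. So $\pi\mapsto z$ is a bijection of $\mathcal H$. Define an inner product on $\mathcal H$ and an element $y\in\mathcal H$ by
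$$\langle x,z\rangle=\sum_{n=0}^{T-1}\mathbb E[A_n\,x_n'M_nz_n],\qquad y_n=\frac{B_n}{A_n}M_n^{-1}m_n .$$
Then $\langle y,z\rangle=\sum_n\mathbb E[B_nm_n'z_n]$ and $\|y\|^2=\theta$.

**Lemma 2.1.** *Every strategy satisfies*
$$\mathbb E[W_{T\wedge\tau}]=\beta_0w_0+\langle y,z\rangle,\qquad \mathbb E[W_{T\wedge\tau}^2]=\alpha_0w_0^2+\|z\|^2 .$$

*Proof.* By (A1), $X_{n+1}$ and $W_{n+1}$ are independent given $\mathcal F_n$. Hence (2.5) and (2.2) give
$$\begin{aligned}
\mathbb E[\beta_{n+1}W_{n+1}\mid\mathcal F_n]&=B_n(\nu_nW_n+m_n'z_n)=(\beta_n-p_n)W_n+B_nm_n'z_n,\\
\mathbb E[\alpha_{n+1}W_{n+1}^2\mid\mathcal F_n]&=A_n(\kappa_nW_n^2+z_n'M_nz_n)=(\alpha_n-p_n)W_n^2+A_nz_n'M_nz_n,
\end{aligned}\tag{2.6}$$
where the cross term in the second line vanishes by (2.1). Take expectations and sum over $n=0,\dots,T-1$. As $\alpha_T=\beta_T=p_T$, the sums telescope to
$$\sum_{n=0}^Tp_n\mathbb E[W_n]=\beta_0w_0+\langle y,z\rangle,\qquad \sum_{n=0}^Tp_n\mathbb E[W_n^2]=\alpha_0w_0^2+\|z\|^2 .$$
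By (A2), the left-hand sides are the first two moments of $W_{T\wedge\tau}$. □

### 2.3. Solution of the three problems

The next theorem contains [11, Thm. 2.5]. Formulas (2.7) and (2.9) below are formulas (2.8) and (2.18) of that paper.

**Theorem 2.2.** *Assume (A1)–(A3). For every $\mu\in\mathbb R$, problem $P(\mu)$ has the unique solution*
$$\pi_n^*=-W_nh_n-a\,\frac{B_n}{A_n}M_n^{-1}m_n,\qquad n=0,\dots,T-1, \tag{2.7}$$
*where $a=(\beta_0w_0-\mu)/\theta$. The minimum variance is*
$$V(\mu)=\alpha_0w_0^2+\frac{(\mu-\beta_0w_0)^2}{\theta}-\mu^2. \tag{2.8}$$
*Moreover, $0<\theta\le1$. If $\theta<1$, then*
$$V(\mu)=\frac{1-\theta}{\theta}(\mu-\hat\mu)^2+\hat\sigma^2,\qquad \hat\mu=\frac{\beta_0w_0}{1-\theta},\qquad \hat\sigma^2=\Big(\alpha_0-\frac{\beta_0^2}{1-\theta}\Big)w_0^2, \tag{2.9}$$
*and the efficient frontier is $\{(\mu,V(\mu)):\mu\ge\hat\mu\}$. If $\theta=1$, then $V$ is constant and no strategy is efficient.*

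*Proof.* By Lemma 2.1, the constraint $\mathbb E[W_{T\wedge\tau}]=\mu$ reads $\langle y,z\rangle=-a\|y\|^2$. This says that $z+ay$ is orthogonal to $y$. For such $z$, the theorem of Pythagoras gives $\|z\|^2=a^2\theta+\|z+ay\|^2$, so
$$\mathbb V\mathrm{ar}[W_{T\wedge\tau}]=\alpha_0w_0^2+\|z\|^2-\mu^2=V(\mu)+\|z+ay\|^2. \tag{2.10}$$
The choice $z=-ay$ satisfies the constraint, and is therefore the unique minimizer. This proves (2.7) and (2.8).

Being a variance, the polynomial $V$ is nonnegative on $\mathbb R$. Its coefficient of $\mu^2$ is $(1-\theta)/\theta$, so $\theta\le1$. If $\theta=1$, then $V$ is affine and nonnegative, hence constant. If $\theta<1$, completing the square gives (2.9).

An efficient strategy must solve $P(\mu)$ for its own mean $\mu$. That solution is efficient exactly when $V(\tilde\mu)>V(\mu)$ for all $\tilde\mu>\mu$. For $\theta<1$ this means $\mu\ge\hat\mu$, and for $\theta=1$ it never holds. □

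The proof of the main theorem is complete. We now read off the other results of [11], beginning with its Corollaries 2.6–2.8.

**Corollary 2.3.** *Let $\theta<1$. The global minimum variance strategy, the solution of $P(\sigma)$ for $\sigma^2\ge\hat\sigma^2$, and the solution of $P(\omega)$ are given by (2.7) with, respectively,*
$$a=-\hat\mu,\qquad a=-\hat\mu-\sqrt{\frac{\sigma^2-\hat\sigma^2}{\theta(1-\theta)}},\qquad a=-\hat\mu-\frac1{2\omega(1-\theta)} .$$
*The first of these strategies has mean $\hat\mu$ and variance $\hat\sigma^2$.*

*Proof.* A strategy with mean $\mu$ has variance at least $V(\mu)$, with equality only for (2.7). So the optimal means are the minimizer of $V$, the largest root of $V(\mu)=\sigma^2$, and the maximizer of $\mu-\omega V(\mu)$. By (2.9), the corresponding values of $\mu-\hat\mu$ are
$$0,\qquad \sqrt{\frac{\theta(\sigma^2-\hat\sigma^2)}{1-\theta}},\qquad \frac{\theta}{2\omega(1-\theta)} .$$
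Substitute them in $a=(\beta_0w_0-\mu)/\theta=-\hat\mu-(\mu-\hat\mu)/\theta$. □

The auxiliary value function of [11, Thm. 2.4] was not needed above, but it follows from the same identities.

**Corollary 2.4.** *Let $a,b\in\mathbb R$, and start the market at time $n$ with $X_n=i$ and $W_n=w$. The minimum of $\mathbb E\big[\sum_{k=n}^Tp_k(W_k^2+2aW_k)\big]+b$ is attained by the rule (2.7) with this $a$, and equals*
$$\alpha_n(i)w^2+2a\beta_n(i)w+b-a^2\sum_{k=n}^{T-1}(Q_{n+1}\cdots Q_k\theta_{k+1})(i).$$

*Proof.* Sum (2.6) over the periods $n,\dots,T-1$, and form the inner product over these periods only. The objective becomes
$$\alpha_n(i)w^2+2a\beta_n(i)w+b+\|z+ay\|^2-a^2\|y\|^2,$$
where $\|y\|^2$ is now the sum in the statement. The minimum is at $z=-ay$. □

**Remark 2.5.** The frontier formula in [11] divides by $1-\theta$, so Theorem 2.2 covers every case in which it is defined. The number $\theta$ does not depend on $w_0$, and for $w_0=0$ we have $V(1)=(1-\theta)/\theta$. Hence $\theta=1$ exactly when the sure payoff $1$ can be reached from zero wealth. Assumptions (A1)–(A3) do not exclude this: take $T=N=L=1$, a nonconstant square-integrable $r_{0,0}$, and $r_{0,1}=r_{0,0}+1$.

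**Remark 2.6.** The identity $\mathbb E[W_{n+1}^2\mid\mathcal F_n]=\kappa_nW_n^2+z_n'M_nz_n$ holds for any adapted strategy, square-integrable or not. If $\mathbb E[W_{T\wedge\tau}^2]<\infty$, then $W_T$ is square-integrable because $p_T>0$. Since $\kappa_n>0$ and $M_n$ is positive definite, the identity passes square integrability backwards to every $W_n$ and $z_n$. Thus $\pi\in\mathcal H$.

## 3. Special cases

### 3.1. A market with a riskless asset

Suppose that each $r_{n,0}(i)$ is a positive constant, as in [2, 16]. Then
$$h_n=r_{n,0}M_n^{-1}m_n,\qquad \nu_n=r_{n,0}(1-\epsilon_n),\qquad \kappa_n=r_{n,0}^2(1-\epsilon_n).$$
From $\kappa_n>0$ we get $\nu_n>0$, and so $\beta_0>0$. For $w_0=1$ the polynomial (2.8) then has a nonzero linear term, so it is not constant. Therefore $\theta<1$ holds automatically.

### 3.2. A single regime

For $L=1$, formulas (2.3) and (2.4) become
$$A_n=\sum_{k=n+1}^Tp_k\prod_{l=n+1}^{k-1}\kappa_l,\qquad B_n=\sum_{k=n+1}^Tp_k\prod_{l=n+1}^{k-1}\nu_l,\qquad \theta=\sum_{n=0}^{T-1}\frac{B_n^2}{A_n}\epsilon_n .$$
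This is the setting of [9]. If also $p_T=1$, we are in the setting of [13], with
$$\alpha_0=\prod_{n=0}^{T-1}\kappa_n,\qquad \beta_0=\prod_{n=0}^{T-1}\nu_n,\qquad \theta=\sum_{n=0}^{T-1}\epsilon_n\prod_{l=n+1}^{T-1}\frac{\nu_l^2}{\kappa_l}.$$
Iterating (2.5) gives
$$W_T=w_0u_0\cdots u_{T-1}+\sum_{n=0}^{T-1}(\tilde R_n'z_n)\,u_{n+1}\cdots u_{T-1}.$$
At the optimum $z=-ay$, this is a decomposition of the kind found in [12].

## 4. Numerical example

Let $T=L=2$, $N=1$, $i_0=1$, $w_0=1$ and $p_1=p_2=1/2$, and let every transition probability be $1/2$. In both periods asset $0$ is riskless, with return $1$ in state 1 and $1.1$ in state 2. The excess return takes two equally likely values: $0.3$ and $-0.1$ in state 1, and $0.2$ and $-0.1$ in state 2. Listing values by state,
$$\epsilon_n=(0.2,\ 0.1),\qquad \nu_n=(0.8,\ 0.99),\qquad \kappa_n=(0.8,\ 1.089),\qquad h_n=(2,\ 2.2).$$
From (2.2) and (2.4) we get $A_1=B_1=0.5$, $A_0=0.97225$, $B_0=0.9475$, $\alpha_0=0.7778$, $\beta_0=0.758$ and $\theta\approx0.259676$. Hence $y_0\approx1.94909$ and $y_1=2$, and the efficient frontier is
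$$V(\mu)\approx2.85095\,(\mu-1.023876)^2+0.001702,\qquad \mu\ge\hat\mu\approx1.023876 .$$

Identity (2.10) also measures the loss of a strategy that is not optimal. Take $\pi=0$, which holds only the riskless asset. Its terminal wealth is $1.1$ with probability $1/4$ and $1$ otherwise, so its mean is $1.025$ and its variance is $0.001875$. For this strategy $z_n=h_n$ and $a\approx-1.02820$. This gives $V(1.025)\approx0.001706$ and $\|z+ay\|^2\approx0.000169$, whose sum is the variance computed directly.
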